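\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Approximate immersion via greedy selection for discrete-time nonlinear systems with equicontinuous iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the approximate immersion theorem on which Wang, Jungers and Ong base their computation of invariant sets. Suppose that the constraint set is compact, that the \emph{maximal admissible invariant set} has an interior point, and that the iterates of the dynamics are equicontinuous on that set. Then the system can be lifted there, with any prescribed one-step accuracy, into an observable linear system by a linearly independent map. We build the lifting one coordinate at a time, so that independence and observability hold by construction. The Lipschitz and asymptotic stability assumptions of the original theorem are not needed. With tolerance zero, the same construction handles exactly immersible systems. We also show that the accompanying inner approximation theorem is false as stated, and we prove it in a few lines when the immersion relations hold on a set containing the computed set.
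\end{abstract}

\section{Introduction}
An invariant set certifies that a dynamical system respects its constraints for all time, which makes such sets a basic object of constrained control \cite{Bla}. For linear systems, the largest one is given by a classical fixed-point iteration, both without disturbances \cite{GT} and with them \cite{KG}. To carry these tools over to nonlinear systems, Wang, Jungers and Ong \cite{WJOconf,WJO} use immersion \cite{MN}: they lift the state to a space where the dynamics are linear, or nearly so, and pull an invariant set back. Their method rests on an existence theorem for approximate immersions \cite[Theorem 3]{WJO}, which is our main subject, and on a tightening theorem \cite[Theorem 5]{WJO}. The exact counterparts are \cite[Theorems 1 and 4]{WJO}. All numbering and comments refer to the arXiv version of \cite{WJO}.

The existence proof in \cite{WJO} first builds a redundant model and then reduces it. It shows that the fixed-point iteration terminates, proves that the values of a sequence of minimax problems decrease to zero, and forms a block companion system. It then removes linear dependence with a pseudo-inverse and passes to the observable part. In the exact case, observability has a separate proof. The recent work \cite[Lemma 3]{SHCZ} on exact embeddings also obtains observability by reduction.

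We avoid reduction by never admitting a redundant coordinate. The selection rule is borrowed from linear algebra. With tolerance zero it is the selection of chains behind Luenberger's canonical forms \cite{Lue}. With a positive tolerance it is the inexact deflation of block Krylov methods \cite{ABFH}, and it is close to greedy basis selection from a compact set \cite{BCD}. Iterates of the dynamics are also standard lifting coordinates in Koopman theory \cite{AM}. To show that the selection stops, we use the covering argument familiar from the Arzel\`a--Ascoli theorem, which also appears in \cite[Lemma 1]{WJO}. What we add is the observation that these two ingredients prove the whole theorem. For the tightening theorem, we combine the robust invariance property of \cite{KG} with the one-step argument of Balim et al.\ \cite[Theorem 2]{BALO}; see also \cite{AO}. We claim no new idea for that step. No proof below depends on a cited result.

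There are three results. First, Theorem \ref{thm:approx} proves \cite[Theorem 3]{WJO} from two of its four assumptions, (\textbf{A2}) and (\textbf{A4}) below, with a mismatch of at most $\delta$ in each lifted coordinate. Second, for exactly immersible systems satisfying (\textbf{A2}), the same construction gives \cite[Theorems 1 and 4]{WJO}, where continuity in the latter is understood relative to the maximal admissible invariant set. Third, we give counterexamples to \cite[Theorem 5]{WJO} as stated. We prove its conclusions under a corrected hypothesis, which holds in particular if the mismatch is bounded on the whole constraint set and the state is everywhere recovered linearly from its lifting.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:imm} constructs the immersions, and Section \ref{sec:inv} derives invariant sets from them. The counterexamples are in Section \ref{sec:ex}.

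\textbf{Notation}. We write $\mathbb{Z}^+$ for the non-negative integers, $\|\cdot\|$ for the Euclidean norm, $\mathbb{B}_n$ for its closed unit ball, and $\Delta_\delta\coloneqq[-\delta,\delta]^n$. The $k$-th iterate of $f$ is $f^k$ and its $i$-th coordinate is $f_i^k$, so $f_i^0(x)=x_i$. For a scalar function $g$, let $\|g\|_S\coloneqq\sup_{x\in S}|g(x)|$. Sums of sets are Minkowski sums, an empty sum is $\{0\}$, and $X\ominus Y\coloneqq\{z:z+Y\subseteq X\}$. The preimage of $Y$ under $T$ is $T^{-1}(Y)$.

\section{Preliminaries}\label{sec:pre}
Let $f:\mathbb{R}^n\to\mathbb{R}^n$ be continuous, and let $X\subseteq\mathbb{R}^n$ be a constraint set for the system
\begin{align}\label{eqn:f}
x(t+1)=f(x(t)),\quad t\in\mathbb{Z}^+.
\end{align}
We call $Z$ \emph{invariant} if $f(Z)\subseteq Z$, and we allow $Z$ to be empty. Put
\[
O_k\coloneqq\{x:f^\ell(x)\in X,\ 0\le\ell\le k\},\qquad O_\infty\coloneqq\bigcap_{k\in\mathbb{Z}^+}O_k.
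\]
The set $O_\infty$ is invariant and contains every invariant subset of $X$. It is the \emph{maximal admissible invariant set}. The assumptions of \cite{WJO} are the following; we never use the first.
\begin{itemize}
\item[(\textbf{A1})] $f$ is Lipschitz on $X$.
\item[(\textbf{A2})] $X$ is compact, and some invariant subset of $X$ has an interior point.
\item[(\textbf{A3})] There are a set $\mathcal{A}$, a number $\epsilon>0$ and a class $\mathcal{KL}$ function $\beta$ such that $\mathcal{A}+\epsilon\mathbb{B}_n\subseteq X$ and $\mathrm{dist}(f^t(x),\mathcal{A})\le\beta(\mathrm{dist}(x,\mathcal{A}),t)$ for all $x\in X$ and $t\in\mathbb{Z}^+$.
\item[(\textbf{A4})] For some $k\in\mathbb{Z}^+$ and some class $\mathcal{K}$ function $c$, we have $\|f^t(x)-f^t(y)\|\le c(\|x-y\|)$ for all $x,y\in O_k$ and $t\in\mathbb{Z}^+$.
\end{itemize}
Under (\textbf{A2}), $O_\infty$ is compact and has an interior point. From (\textbf{A4}) we use only that the iterates are equicontinuous on $O_\infty$. Assumption (\textbf{A3}) enters only through the next fact, which is not needed for \cite[Theorem 3]{WJO}, and through a stability statement in the exact case.

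\begin{proposition}\label{prop:N}
Under (\textbf{A2}) and (\textbf{A3}), there is $N\in\mathbb{Z}^+$ with $f^N(X)\subseteq O_\infty$. In particular, $O_M=O_\infty$ for all $M\ge N$.
\end{proposition}
Proof: Let $D$ bound $\mathrm{dist}(\cdot,\mathcal{A})$ on $X$, and choose $N$ with $\beta(D,N)<\epsilon$. Then $f^t(X)\subseteq\mathcal{A}+\epsilon\mathbb{B}_n\subseteq X$ for all $t\ge N$. $\Box$

\section{Immersion by greedy selection}\label{sec:imm}
In this section, one procedure produces both exact and approximate immersions. The terminology is that of \cite{WJO}.

\begin{definition}
Let $T:\mathbb{R}^n\to\mathbb{R}^m$, $A\in\mathbb{R}^{m\times m}$, $C\in\mathbb{R}^{n\times m}$ and $S\subseteq\mathbb{R}^n$, and let $\Delta\subset\mathbb{R}^m$ be bounded. Write $\Pi(A,C)$ for the system $\xi^+=A\xi$, $y=C\xi$. System (\ref{eqn:f}) is \emph{$(S,\Delta)$-approximately immersible} into $\Pi(A,C)$ with $T$ if
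\begin{align}\label{eqn:imm}
T(f(x))-AT(x)\in\Delta\quad\text{and}\quad CT(x)=x\qquad\text{for all }x\in S.
\end{align}
It is \emph{immersible} if this holds with $S=\mathbb{R}^n$ and $\Delta=\{0\}$. The map $T$ is \emph{linearly independent} in $S$ if $T(S)$ spans $\mathbb{R}^m$, that is, if its entries are linearly independent as functions on $S$.
\end{definition}

\subsection{The construction}
We start from the state coordinates, and add the next value of a coordinate only when the present coordinates cannot predict it linearly within $\delta$.

\begin{algorithm}[H]
\caption{Greedy selection of a lifting}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE a set $S\subseteq\mathbb{R}^n$ with an interior point, and $\delta\ge0$
\STATE $T\leftarrow(f_1^0,\dots,f_n^0)$
\WHILE{some entry $g$ of $T$ satisfies $\|g\circ f-a^\top T\|_S>\delta$ for every vector $a$}
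\STATE append $g\circ f$ to $T$, for one such $g$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem}
At every stage of Algorithm \ref{alg}, $T$ is continuous on $\mathbb{R}^n$ and linearly independent in $S$. If the algorithm stops, there are an observable pair $(C,A)$ and a matrix $B$, whose $n$ columns are distinct standard basis vectors, such that (\ref{eqn:imm}) holds with $\Delta=B\Delta_\delta$. Moreover, $CT(x)=x$ for all $x\in\mathbb{R}^n$.
\end{lemma}
Proof: The initial entries are independent on $S$ because $S$ has an interior point, and each new entry lies outside the span of the earlier ones on $S$. In particular no entry is repeated. The entries therefore form $n$ chains $f_i^0,\dots,f_i^{r_i}$ of continuous functions, and we index the coordinates of $\mathbb{R}^m$ by the pairs $(i,k)$ with $0\le k\le r_i$.

If the algorithm stops, there are vectors $a_i$ with $\|f_i^{r_i+1}-a_i^\top T\|_S\le\delta$. Define
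\[
(C\xi)_i\coloneqq\xi_{i,0},\qquad (A\xi)_{i,k}\coloneqq\xi_{i,k+1}\ \ (k<r_i),\qquad (A\xi)_{i,r_i}\coloneqq a_i^\top\xi,
\]
and let the $i$-th column of $B$ be the basis vector with index $(i,r_i)$. Then $CT(x)=x$. The entry $(i,k)$ of $T\circ f-AT$ is zero for $k<r_i$, and it is at most $\delta$ in absolute value on $S$ for $k=r_i$. This gives (\ref{eqn:imm}). Finally,
\begin{align}\label{eqn:obs}
\xi_{i,k}=(CA^k\xi)_i,\qquad 0\le k\le r_i,
\end{align}
so $(C,A)$ is observable. $\Box$

\medskip
It remains to show that the algorithm stops.

\subsection{Exact immersion}
For immersible systems, a dimension count is enough. Together with Lemma \ref{lem}, the case $S=O_\infty$ of the next statement is \cite[Theorem 1]{WJO}.

\begin{theorem}\label{thm:exact}
Suppose that (\textbf{A2}) holds and that System (\ref{eqn:f}) is immersible into a linear system of dimension $d$. For $\delta=0$ and any $S\supseteq O_\infty$, Algorithm \ref{alg} stops with $m\le d$ entries. If $S=O_\infty$, then $\sup_t\|A^t\|<\infty$. If in addition $f(0)=0$ and (\textbf{A3}) holds with $\mathcal{A}=\{0\}$, then $A$ is Schur stable.
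\end{theorem}
Proof: The given immersion $(\tilde T,\tilde A,\tilde C)$ satisfies $f^k=\tilde C\tilde A^k\tilde T$. The entries of $T$ are thus independent elements of the span of the $d$ entries of $\tilde T$, so $m\le d$. If $S=O_\infty$, the vectors $T(x)$ with $x\in O_\infty$ span $\mathbb{R}^m$. For each of them, $A^tT(x)=T(f^t(x))$ stays in the compact set $T(O_\infty)$, so $A^t$ is bounded. Under the last hypothesis, $A^tT(x)\to T(0)=0$, so $A^t\to0$. $\Box$

\subsection{Approximate immersion}
We now come to the main theorem. Its case (i) contains \cite[Theorem 3]{WJO}. Case (ii) is an addition for use in Section \ref{sec:inner}.

\begin{theorem}\label{thm:approx}
Suppose that (\textbf{A2}) and (\textbf{A4}) hold, and let $\delta>0$. Let either (i) $S=O_\infty$, or (ii) $S=X$, with (\textbf{A3}) also holding. Then there are $m\in\mathbb{Z}^+$, a continuous map $T:\mathbb{R}^n\to\mathbb{R}^m$ that is linearly independent in $S$, an observable pair $(C,A)$ and a matrix $B\in\mathbb{R}^{m\times n}$ such that System (\ref{eqn:f}) is $(S,B\Delta_\delta)$-approximately immersible into $\Pi(A,C)$ with $T$. Moreover, the entries of $T$ are among the $f_i^k$, the columns of $B$ are distinct standard basis vectors, and $CT(x)=x$ on $\mathbb{R}^n$.
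\end{theorem}
Proof: By Lemma \ref{lem}, it suffices to show that Algorithm \ref{alg} stops.

(i) Choose $\rho>0$ with $c(\rho)\le\delta/3$, and a finite set $\omega\subseteq O_\infty$ with $O_\infty\subseteq\omega+\rho\mathbb{B}_n$. Give each function $g=f_i^k$ the label $(\lfloor3g(y)/\delta\rfloor)_{y\in\omega}$. Only finitely many labels occur, because $f^k(\omega)\subseteq X$ for all $k$ and $X$ is bounded. Suppose that $g$ and $h$ have the same label. For $x\in O_\infty$, take $y\in\omega$ with $\|x-y\|\le\rho$. By (\textbf{A4}),
\begin{align}\label{eqn:close}
|g(x)-h(x)|\le|g(x)-g(y)|+|g(y)-h(y)|+|h(y)-h(x)|\le\delta.
\end{align}
An appended entry is at distance more than $\delta$ from every earlier entry. Each step therefore uses a new label, and the algorithm stops.

(ii) Take $N$ from Proposition \ref{prop:N}. If $g$ and $h$ have the same label, (\ref{eqn:close}) gives $\|g\circ f^N-h\circ f^N\|_X\le\delta$. So, apart from the $nN$ functions $f_i^k$ with $k<N$, at most one function is appended for each label. $\Box$

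\begin{remark}
The statement of \cite[Theorem 3]{WJO} puts no bound on $B$. Read literally, it is satisfied by $T(x)=x$, $A=0$, $C=I$ and a large multiple $B$ of $I$. The last sentence of Theorem \ref{thm:approx} excludes this, and also excludes shrinking the mismatch by rescaling $T$. In this form the theorem fails if (\textbf{A4}) is dropped from case (i). For $f(x)=2x^2-1$ on $X=O_\infty=[-1,1]$, the functions $f^k(\cos\theta)=\cos2^k\theta$ are orthogonal on $[0,\pi]$ with mean square $1/2$. Each iterate is therefore at uniform distance at least $1/\sqrt2$ from the span of the others.
\end{remark}

\section{Invariant sets from the lifted model}\label{sec:inv}
We now pull invariant sets back from the lifted space. As in \cite{KG,WJO}, define the tightened set
\begin{align}\label{eqn:Omega}
O_\infty^{L,\Delta}(A,C)\coloneqq\Big\{\xi\in\mathbb{R}^m:CA^k\xi\in X\ominus\sum_{\ell=0}^{k-1}CA^\ell\Delta,\ \forall k\in\mathbb{Z}^+\Big\},
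\end{align}
and write $O_\infty^L(A,C)$ when $\Delta=\{0\}$.

\subsection{The exact characterization}
\begin{theorem}\label{thm:max}
Suppose that (\textbf{A2}) holds and that System (\ref{eqn:f}) is immersible. Let $(T,A,C)$ be given by Theorem \ref{thm:exact} and Lemma \ref{lem}. Then $\Omega\coloneqq O_\infty^L(A,C)$ is compact, and $O_\infty=T^{-1}(\Omega)$ in each of the following cases: (i) $S=X$; (ii) $S=O_\infty$, and $T$ is redefined outside $O_\infty$ to be a constant not in $\Omega$.
\end{theorem}
Proof: The set $\Omega$ is closed, and it is bounded by (\ref{eqn:obs}). For $x\in O_\infty$, we have $CA^kT(x)=f^k(x)\in X$ for all $k$. Hence $O_\infty\subseteq T^{-1}(\Omega)$, which settles (ii). In case (i), $T(x)\in\Omega$ implies $x=CT(x)\in X$, and then $T(f(x))=AT(x)\in\Omega$. So $T^{-1}(\Omega)$ is an invariant subset of $X$ and lies in $O_\infty$. $\Box$

\medskip
Case (ii) is \cite[Theorem 4]{WJO}, whose map is required to be continuous and linearly independent ``in $O_\infty$'', if this is read as a condition on the restriction of $T$ to $O_\infty$. Example 1 shows that one cannot also ask such an immersion to be continuous on $\mathbb{R}^n$. Case (i) is the more useful form: there $T$ is continuous everywhere and is built without knowing $O_\infty$.

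\subsection{The inner approximation}\label{sec:inner}
Theorem 5 of \cite{WJO} asserts that the preimage of (\ref{eqn:Omega}) is an invariant subset of $O_\infty$, with (\ref{eqn:imm}) assumed only on $O_\infty$. Its proof applies (\ref{eqn:imm}) at points not yet known to lie in $O_\infty$, and Section \ref{sec:ex} shows that the assertion is false. The following version is correct, and it needs neither continuity of $T$, independence nor observability.

\begin{theorem}\label{thm:inner}
Let System (\ref{eqn:f}) be $(S,\Delta)$-approximately immersible into $\Pi(A,C)$ with $T$. Put $\Omega\coloneqq O_\infty^{L,\Delta}(A,C)$ and $Z\coloneqq T^{-1}(\Omega)$. If $Z\subseteq S$, then $Z$ is invariant and $Z\subseteq O_\infty$. The condition $Z\subseteq S$ holds in each of the following cases:
\begin{itemize}
\item[(a)] $S\supseteq X$, and $CT(x)=x$ on $\mathbb{R}^n$;
\item[(b)] $0\in\Delta$ and, for some $M$, $S\supseteq O_M$ and $CA^kT=f^k$ on $\mathbb{R}^n$ for $0\le k\le M$.
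\end{itemize}
\end{theorem}
Proof: A point $\xi$ lies in $\Omega$ exactly when $CA^k\xi+\sum_{\ell<k}CA^\ell w_\ell\in X$ for all $k$ and all $w_\ell\in\Delta$. Taking $k=0$ gives $C\Omega\subseteq X$. For $w\in\Delta$, the $k$-th condition on $A\xi+w$ is the $(k+1)$-th condition on $\xi$ with $w_k=w$, so $A\Omega+\Delta\subseteq\Omega$. For $x\in Z\subseteq S$, (\ref{eqn:imm}) now gives
\[
x=CT(x)\in X\qquad\text{and}\qquad T(f(x))\in AT(x)+\Delta\subseteq\Omega.
\]
Thus $Z$ is an invariant subset of $X$, and so $Z\subseteq O_\infty$.

In case (a), $Z=CT(Z)\subseteq C\Omega\subseteq X$. In case (b), taking all $w_\ell=0$ gives $Z\subseteq O_M$. $\Box$

\medskip
The correction loses no valid instance of the original statement, since for $S=O_\infty$ the condition $Z\subseteq S$ is one of the asserted conclusions. Case (a) is what the proof in \cite{WJO} uses. Under (\textbf{A2})--(\textbf{A4}), Theorem \ref{thm:approx}(ii) supplies such an immersion for every $\delta>0$. Case (b) covers the unreduced block companion models of \cite{WJO}, for which $T=(f^0,\dots,f^M)$. For these, under (\textbf{A2}) and (\textbf{A3}), a bound on $O_\infty$ with $0\in\Delta$ does suffice once $M\ge N$, by Proposition \ref{prop:N}. As in \cite{WJO}, the set $Z$ may be empty.

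\section{Examples}\label{sec:ex}
\textbf{Example 1} Let $f(x)=(0,\max\{0,x_1\})$ and $X=[-1,1]\times[-1,0]$. Then $f^2=0$ and $O_\infty=[-1,0]^2$, so (\textbf{A1}) and (\textbf{A2}) hold. Take $T(x)=x$, $C=I$, $A=0$ and $\Delta=\{0\}$. The map $T$ is continuous and linearly independent in $O_\infty$, and $(C,A)$ is observable. Since $f$ vanishes on $O_\infty$, (\ref{eqn:imm}) holds there. These are all the hypotheses of \cite[Theorem 5]{WJO}. However, $Z=X\not\subseteq O_\infty$, and $f$ maps $(1,0)\in Z$ to $(0,1)\notin Z$. Both conclusions fail.

This system is immersible, with $T(x)=(x_1,x_2,\max\{0,x_1\})$. Algorithm \ref{alg} with $S=X$ and $\delta=0$ returns this map, which recovers $O_\infty$ by Theorem \ref{thm:max}(i). Suppose instead that $T$ is continuous on $\mathbb{R}^2$ and linearly independent in $O_\infty$, that $(C,A)$ is observable, and that (\ref{eqn:imm}) holds on $O_\infty$ with $\Delta=\{0\}$. On $O_\infty$ we have $CAT=f=0$, so $CA=0$. Hence $T^{-1}(O_\infty^L(A,C))=\{x:CT(x)\in X\}$. The continuous map $CT$ fixes the interior point $(0,-1/2)$ of $X$, so this set contains a neighbourhood of that point and differs from $O_\infty$. This explains the two cases in Theorem \ref{thm:max}.

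\medskip
\noindent\textbf{Example 2} Adding (\textbf{A3}) and (\textbf{A4}) does not repair \cite[Theorem 5]{WJO}. The nilpotent linear map $f(x)=(0,2x_1)$ on $X=[-1,1]^2$ satisfies (\textbf{A1})--(\textbf{A4}) with $\mathcal{A}=\{0\}$, and $O_\infty=[-1/2,1/2]\times[-1,1]$. With $T(x)=x$, $C=I$, $A=0$ and $\Delta=X$, (\ref{eqn:imm}) holds on $O_\infty$. Again $Z=X$, while $f(1,0)=(0,2)\notin X$.

\section{Conclusions}
A lifting that grows only when linear prediction fails is independent and observable from the start. The existence of an immersion then comes down to the termination of one loop. For immersible systems this follows by counting dimensions, and under (\textbf{A2}) and (\textbf{A4}) it follows for every positive tolerance by counting labels. The preimage of the tightened set is an invariant, possibly empty, subset of $O_\infty$ whenever the immersion relations hold on it. Knowing them only on $O_\infty$ is not enough.

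\end{document}
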